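# Importance Weighted Auto-Encoders Fall Short of Maximum Likelihood for Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational auto-encoders (VAEs) trained with unbiased log-likelihood gradients have been observed to predict better than those trained with the importance weighted (IWAE) bound. We ask whether larger networks or more importance samples can remove this difference. We allow all Lipschitz decoders, of any size and latent dimension, with a Gaussian likelihood, and all Gaussian encoders with full, well-conditioned covariances. We prove a dimension-free rigidity theorem: if the IWAE bound is nearly tight, then the decoder is nearly a quadratic polynomial. On $n$-dimensional data from a single layer of nonlinear units, the bound therefore loses $\Omega(n)$ nats unless the number of importance samples is exponential in $n$. When the signal in each coordinate is weak, the trained model itself loses $\Omega(n)$ nats of exact test log-likelihood, while maximum likelihood loses nothing. For a layer of tanh units, the trained model is asymptotically no better than probabilistic PCA.

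## 1 INTRODUCTION

A VAE (Kingma and Welling, 2014) is usually fitted by maximizing a lower bound on its log-likelihood, either the evidence lower bound (ELBO) or the IWAE bound with $K$ importance samples (Burda et al., 2016). Ruiz et al. (2021) used coupled Markov chains to estimate the gradient of the log-likelihood itself without bias. Their models had better test log-likelihood than IWAE models with the same architecture, at about ten times the cost per gradient.

It is not obvious that this advantage should survive a change of architecture. Many decoders generate the same distribution, and training with a bound selects one whose posterior suits the encoder (Cremer et al., 2018). A larger decoder, with more latent variables, has more freedom to do so. If some decoder always fitted the data and had nearly Gaussian posteriors, scaling up would make unbiased gradients unnecessary. An analysis of one parametric model cannot exclude this, because the question concerns all decoders at once.

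We show that such a decoder generally does not exist. We restrict the decoder only through its Lipschitz constant $L$, and we let the encoder depend on the observation in an arbitrary way. Data are infinite and optimization is global, so the losses below are due to the objective alone.

**Contributions.**

- We prove that a nearly tight IWAE bound forces the decoder to be nearly quadratic. The constants are polynomial in $L$ and do not depend on the latent dimension (Theorem 1).
- We deduce that, on data from one layer of units with non-Gaussian outputs, every decoder loses $\Omega(n)$ nats in the bound unless $\log K=\Omega(n)$ (Theorem 2).
- We prove that, for weak signals, the trained model loses $\Omega(n)$ nats of exact predictive log-likelihood. For tanh units it asymptotically forfeits the whole advantage of maximum likelihood over a linear model (Theorem 3).
- We show that a polynomial dependence on $L$ is necessary (Proposition 1).

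## 2 BACKGROUND

**The model.** Let $\gamma=\mathcal N(0,I)$ be the prior on $\mathbb R^D$, where $D$ is arbitrary. A decoder $f:\mathbb R^D\to\mathbb R^n$ defines $p_f(x,z)=\gamma(z)\,\mathcal N(x;f(z),I)$, with marginal $p_f(x)$. Fix $L\ge2$.

**Assumption 1** (The decoder is Lipschitz). We have $|f(z)-f(z')|\le L|z-z'|$ for all $z,z'$.

**Assumption 2** (The encoder is a well-conditioned Gaussian). We have $q_x=\mathcal N(m_x,S_x)$, where $x\mapsto(m_x,S_x)$ is measurable and $L^{-2}I\preceq S_x\preceq L^2I$.

**Assumption 3** (The data have bounded variance). The data distribution $P$ has a density with finite entropy $h(P)$, and its covariance has trace at most $2L^2n$.

We call $(f,q)$ *admissible* if Assumptions 1 and 2 hold. Up to a constant, the lower bound on $S_x$ is necessary for the importance weights to have finite variance. Indeed, $\log p_f(x,z)\ge-(1+L^2)|z|^2/2-O(1+|z|)$, so finite variance requires $S_x\succeq(2+2L^2)^{-1}I$. In particular, the bounded weights assumed by Ruiz et al. (2021) imply such a bound.

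**The deficit of the bound.** The IWAE bound is

$$
\mathcal L_K(x)=\mathbb E\log\Big(\frac1K\sum_{k=1}^K\frac{p_f(x,z_k)}{q_x(z_k)}\Big),\qquad z_1,\dots,z_K\overset{\text{iid}}\sim q_x,
$$

and $\mathcal L_1$ is the ELBO. Training minimizes the *deficit*

$$
\Delta_K=\mathbb E_P[\log P(x)-\mathcal L_K(x)]=\mathrm{KL}(P\|p_f)+\mathbb E_P[\log p_f(x)-\mathcal L_K(x)].
$$

The first term on the right is the *predictive loss*, and the second is the *gap*. Unbiased gradients optimize the predictive loss alone.

**One-layer data.** Let $Z,E$ be independent standard normal variables. Let $\psi:\mathbb R\to\mathbb R$ be any Lipschitz function such that $Y=\psi(Z)$ has mean zero and variance one and is not Gaussian. Standardized ReLU and tanh units are examples. For an amplitude $a>0$, let $P_a$ be the law of $aY+E$.

The distribution $P_a^{\otimes n}$ is generated by the decoder $f_i(z)=a\psi(z_i)$. Maximum likelihood therefore has zero predictive loss on these data whenever $L\ge a\,\mathrm{Lip}(\psi)$.

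Throughout, $C$ denotes a universal constant whose value may change.

## 3 RIGIDITY OF THE IWAE BOUND

### 3.1 Tight Bounds Force Quadratic Decoders

Define the energy of a decoder and its non-quadratic part by

$$
V(f)=\mathbb E_\gamma|f-\mathbb E_\gamma f|^2,\qquad V_{>2}(f)=\min_{\deg g\le2}\mathbb E_\gamma|f-g|^2,
$$

where the minimum is over polynomial maps $g:\mathbb R^D\to\mathbb R^n$.

**Theorem 1** (A nearly tight bound forces a nearly quadratic decoder). *Let Assumptions 1–3 hold. For all $n$, $D$ and $K$,*

$$
V_{>2}(f)\le CL^C\,V(f)^{31/32}\Big(\Delta_K+\sqrt{n\log K}+\log K\Big)^{1/32}.
$$

All proofs are in Appendix A.

Taking $P=p_f$ gives a lower bound on the average gap of any decoder on its own samples. Since $V(f)\le L^2n$, a decoder with $V_{>2}(f)=\Omega(n)$ has a gap of order $n$ for every subexponential $K$.

The idea of the proof is as follows. The score of a Gaussian encoder is affine in $z$, while the score of the posterior relative to the prior is $\nabla f^\top(x-f)$. If the two agreed, differentiating twice and using the independence of the noise $x-f(z)$ from $z$ would give $\nabla^3f=0$.

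A small gap does not directly give such an agreement. With a gap of $o(n)$ nats, the encoder and the posterior can be almost mutually singular, and a Lipschitz decoder need not have a second derivative. We therefore add Gaussian noise to $z$ and measure how fast information is lost. For a Gaussian encoder, the noise can also be removed for a short time, and the rate of loss varies slowly. This forces $f$ to behave as if it had two derivatives, which suffices to run the argument in a weak form.

The importance samples enter only through the following lemma.

**Lemma 1** (Subexponentially many samples have little effect). *Under Assumptions 1–3,*

$$
\Delta_1\le2\Delta_K+18L^4\big(\sqrt{n\log K}+\log K\big).
$$

### 3.2 The Bound Is Loose on Non-Gaussian Data

Theorem 1 limits the distributions that a tight bound can describe. Let $\mathcal Q$ be the set of laws of real polynomials of degree at most two in finitely many Gaussian variables, and let $W_2$ be the Wasserstein distance.

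**Lemma 2** (Quadratics cannot imitate a nonlinear unit). *If a real Lipschitz function of a Gaussian vector is not Gaussian, then its law is at positive $W_2$ distance from $\mathcal Q$.*

**Theorem 2** (No architecture makes the bound tight). *Fix $\psi$ and $a>0$, and let $P=P_a^{\otimes n}$. There is $c=c(\psi,a)>0$ such that, for all $n$, all $L\ge\max(2,a)$ and all $K\le\exp(cL^{-C}n)$, every admissible pair satisfies*

$$
\Delta_K\ge cL^{-C}n.
$$

### 3.3 The Role of the Lipschitz Constant

A sufficiently steep decoder can store a codebook, and then the deficit per coordinate becomes small.

**Proposition 1** (Polynomial dependence on $L$ is necessary). *Fix $\psi$ and $a>0$, and let $P=P_a^{\otimes n}$. There is $C'=C'(\psi,a)$ such that, for every $L\ge C'$ and all sufficiently large $n$, some admissible pair has $\Delta_1\le C'n/L$.*

For large $n$ and subexponential $K$, the best deficit per coordinate thus lies between $cL^{-C}$ and $C'/L$.

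## 4 PREDICTIVE PERFORMANCE

A loose bound could still be maximized by a good model. We now show that this fails when the signal is spread over many coordinates and is weak in each. The *collapsed model* is the admissible pair $f=0$, $q_x=\gamma$.

**Theorem 3** (IWAE training loses predictive log-likelihood). *Fix $\psi$, let $P=P_a^{\otimes n}$, and let $K\le\exp(a^8n)$. Let $(f,q)$ be any admissible pair whose objective $\mathbb E_P\mathcal L_K$ is at least that of the collapsed model. In particular, it may be any maximizer.*

*(a) There are $c_\psi,C_\psi>0$ such that, whenever $a\le c_\psi L^{-C}$,*

$$
\mathrm{KL}(P\|p_f)\ge c_\psi a^{C_\psi}n.
$$

*(b) Suppose that $\psi$ is odd and $m_4:=\mathbb EY^4<3$, as for tanh. For fixed $L$, as $a\to0$,*

$$
\mathrm{KL}(P\|p_f)\ge(1-o(1))\,\frac{(3-m_4)^2}{48}\,a^8n,
$$

*uniformly in $n$, $D$, $K$ and $(f,q)$.*

By part (a), every decoder that fits the data accurately, including the true one, scores below a model that ignores its latent variable.

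The constant in part (b) is that of the best linear model, probabilistic PCA. For symmetric $Y$, the low signal-to-noise expansion of Guo et al. (2011) gives

$$
\mathrm{KL}\big(P_a\,\|\,\mathcal N(0,1+a^2)\big)=(1+o(1))\,\frac{(3-m_4)^2}{48}\,a^8.
$$

Hence an IWAE-trained network of any size predicts no better than probabilistic PCA, to leading order. Maximum likelihood over the same decoders recovers $P$ exactly.

## 5 RELATED WORK

The closest result is by Shekhovtsov et al. (2022). Building on the theory of conditionally specified distributions (Arnold and Strauss, 1991), they characterize the exponential-family VAEs whose ELBO is exactly tight. They also give an approximate version for discrete latent variables. The observation that tightness forces a simple decoder is theirs. Theorem 1 is a dimension-free stability result for Gaussian VAEs. It tolerates gaps proportional to $n$, which is what exponentially many samples and the comparison in Theorem 3 require.

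Turner and Sahani (2011) and Yacoby et al. (2020) show, in particular models, how a variational objective biases learning. Lucas et al. (2019) show that there is no such bias for linear VAEs. Dai and Wipf (2019) construct Gaussian VAEs that become exact as the observation noise vanishes. In our normalization, their limit sends $L$ to infinity. Rolínek et al. (2019) and Reizinger et al. (2022) relate factorized encoders to orthogonality of the decoder's Jacobian in nearly deterministic regimes.

For a given target and proposal, importance sampling is known to need exponentially many samples (Chatterjee and Diaconis, 2018). Daudel et al. (2023) study the consequences for the IWAE bound in high dimension, and Chérief-Abdellatif et al. (2025) study its parametric estimators as $K$ grows. Our lower bounds hold after optimizing over all admissible decoders, encoders and latent dimensions.

The tools we use are classical. The use of transport inequalities to compare distributions with small relative entropy per coordinate goes back to Marton (1986). Proposition 1 is a random coding argument, in the spirit of the rate–distortion view of VAEs (Alemi et al., 2018).

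## 6 DISCUSSION

At a fixed Lipschitz constant, the advantage of the exact likelihood over the IWAE bound can be proportional to the data dimension. Width, depth, extra latent variables, full encoder covariances and subexponentially many importance samples do not remove it. This gives a reason for the unbiased gradients of Ruiz et al. (2021) that does not depend on network size.

The results have limits. The constants are far from those of practical models. The predictive statement needs a weak signal and an observation variance fixed at its true value, while for general amplitudes we bound only the deficit. We treat Gaussian likelihoods, so the results do not cover the discrete likelihoods in the VAE experiments of Ruiz et al. Finally, we compare objectives and make no claim that maximum likelihood is easy to optimize. Extending Theorem 1 to Bernoulli likelihoods is a natural next step.

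## A PROOFS OF THEOREMS, PROPOSITIONS AND LEMMAS

We write $A\lesssim B$ for $A\le CL^CB$. In A.1–A.3, $O(\cdot)$ also hides such a factor. Norms of tensors are Hilbert–Schmidt norms, and a dot denotes contraction over the output index in $\mathbb R^n$.

### A.1 Gaussian Tools

We use the following standard facts (see Bakry et al., 2014).

**Transport.** Talagrand's (1996) inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. Since $p_f(x)$ is a $\sqrt{1+L^2}$-Lipschitz image of a standard Gaussian, it follows that

$$
W_2^2(P,p_f)\le2(1+L^2)\,\mathrm{KL}(P\|p_f).\tag{1}
$$

**Smoothing.** Let $f^t(z)=\mathbb Ef(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi)$, with $\xi\sim\gamma$, be the Ornstein–Uhlenbeck (OU) smoothing of $f$. If $f=\sum_kf_{[k]}$ is the Hermite decomposition, then $f^t=\sum_ke^{-kt}f_{[k]}$ and

$$
\mathbb E_\gamma\langle\nabla^jf^t,\nabla^jf^s\rangle=\sum_kk(k-1)\cdots(k-j+1)\,e^{-k(t+s)}\,\mathbb E_\gamma|f_{[k]}|^2.\tag{2}
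$$

For a vector-valued function with $|b|\le1$, Gaussian integration by parts and Bessel's inequality give $|\nabla^jb^t|\le\sqrt{j!}\,(2t)^{-j/2}$. Apply this to $\nabla\langle w,f\rangle$ and to the directional derivatives of $f$. For $1\le j\le5$ and $w\in\mathbb R^n$, we obtain

$$
|w\cdot\nabla^jf^t(z)|\lesssim t^{-(j-1)/2}|w|,\qquad|\nabla^jf^t(z)-\nabla^jf^t(z')|\lesssim t^{-j/2}|z-z'|.\tag{3}
$$

**Dissipation.** Let $q_r$ be the law of the OU process at time $r$, and let $v_r=\nabla\log(q_r/\gamma)$. Then

$$
\frac{d}{dr}\mathrm{KL}(q_r\|\gamma)=-\mathbb E_{q_r}|v_r|^2,\qquad\frac{d}{dr}\mathbb E_{q_r}\varphi=-\mathbb E_{q_r}\langle v_r,\nabla\varphi\rangle.\tag{4}
$$

If $q_0=\mathcal N(m,S)$, then $q_r=\mathcal N(e^{-r}m,\,I+e^{-2r}(S-I))$. If the eigenvalues $s_j$ of $S$ are at least $L^{-2}$, then

$$
\mathbb E_{q_0}|v_0|^2=|m|^2+\sum_j\frac{(s_j-1)^2}{s_j}\le4L^2\,\mathrm{KL}(q_0\|\gamma),\tag{5}
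$$

because $s-1-\log s\ge(s-1)^2/(2\max(1,s))$.

**Integration by parts.** Let $q=\mathcal N(m,S)$ with $S\succeq L^{-2}I$, and let $\delta$ be the adjoint of $\nabla$ in $L^2(q)$. Then $\mathbb E_q|\delta U|^2\le L^2\mathbb E_q|U|^2+\mathbb E_q|\nabla U|^2$ and $\nabla\delta U=\delta\nabla U+S^{-1}U$. Applying these twice gives

$$
|\mathbb E_q\langle\nabla^2w,T\rangle|\lesssim\big(\mathbb E_q|w|^2\big)^{1/2}\big(\mathbb E_q[|T|^2+|\nabla T|^2+|\nabla^2T|^2]\big)^{1/2}.\tag{6}
$$

### A.2 Proof of Lemma 1

Fix $x$, put $\kappa=\log K$, and write $z=m+S^{1/2}\xi$. Up to a constant, the log-weight is

$$
\Psi(\xi)=-\tfrac12|x-f(z)|^2-\langle S^{1/2}m,\xi\rangle+\tfrac12\xi^\top(I-S)\xi.
$$

Let $\xi^\star$ be the sample of largest weight. Then $\mathcal L_K(x)-\mathcal L_1(x)\le\mathbb E\Psi(\xi^\star)-\mathbb E_\gamma\Psi$. The law of $\xi^\star$ has density at most $K$ with respect to $\gamma$. We can therefore couple it with $\xi\sim\gamma$ so that $d=\xi^\star-\xi$ has $\mathbb E|d|^2\le2\kappa$. Moreover,

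$$
\Psi(\xi+d)-\Psi(\xi)\le\big(L^2|x-f(z)|+|(I-S)\xi-S^{1/2}m|\big)|d|+\tfrac12|d|^2.
$$

Let $B_x=\frac12\mathbb E_{q_x}|x-f(z)|^2+\mathrm{KL}(q_x\|\gamma)$. By (5) and $S\preceq L^2I$, the bracket has second moment at most $8L^4B_x$. Hence

$$
\mathcal L_K(x)-\mathcal L_1(x)\le4L^2\sqrt{\kappa B_x}+\kappa.
$$

Since $\mathcal L_1(x)=-B_x-\frac n2\log2\pi$, this shows that $\Delta_1$ is finite whenever $\Delta_K$ is. The Gaussian upper bound on entropy gives $\mathbb E_PB_x=\Delta_1+h(P)-\frac n2\log2\pi\le\Delta_1+Ln$. Average over $x$ and use $4L^2\sqrt{\kappa\Delta_1}\le\Delta_1/2+8L^4\kappa$. ∎

### A.3 Proof of Theorem 1

By Lemma 1 it suffices to treat $K=1$. Translate $x$ and $f$ so that $\mathbb E_\gamma f=0$, and write $V=V(f)$. The claim is trivial if $V=0$ or $\Delta_1>V$. Otherwise, let $\varepsilon\in(0,1]$ satisfy $\Delta_1\le\varepsilon V$. With $\alpha_k=\mathbb E_\gamma|f_{[k]}|^2/V$, we must show that

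$$
\sum_{k\ge3}\alpha_k\lesssim\varepsilon^{1/32}.
$$

For random tensors, write $(U,U')=\mathbb E\langle U,U'\rangle/V$ and $\|U\|^2=(U,U)$. Define

$$
A(t)=\sum_k\alpha_k(1-e^{-kt}).
$$

This function is increasing and concave.

**Step 1: a coupling.** Draw $x\sim P$ and $z_0\sim q_x$, and put $e=x-f(z_0)$. The relative entropy of the law of $(z_0,e)$ with respect to the standard Gaussian equals $\Delta_1$. Apply Talagrand's inequality to $z_0$, and separately to $e$ given $z_0$. By the chain rule, there are standard Gaussian vectors $z_0'$ and $e'$, with $e'$ independent of $(z_0,z_0')$, such that

$$
\|z_0-z_0'\|^2+\|e-e'\|^2\le2\varepsilon.\tag{7}
$$

Let $z_r$ and $z_r'$ evolve from $z_0$ and $z_0'$ by the OU process, with common noise independent of everything else. Then $|z_r-z_r'|\le|z_0-z_0'|$, and $e'$ is independent of both paths.

Let $q_{x,r}$ be the law of $z_r$ given $x$. Its relative score $v_r(x,z)=\nabla_z\log(q_{x,r}/\gamma)$ is affine in $z$. Put $F(r)=\|v_r(x,z_r)\|^2$ and $F=F(0)$. Expanding the definition of $\Delta_1$ gives

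$$
\Delta_1=\mathrm{KL}(P\|\mathcal N(0,I))+\mathbb E\,\mathrm{KL}(q_x\|\gamma)-\mathbb E\big[\langle e,f(z_0)\rangle+\tfrac12|f(z_0)|^2\big].
$$

By (7) and the independence of $e'$, the last expectation is $O(V)$. Hence (5) gives $F\lesssim1$. Along the flow, each eigenvalue $s_j$ grows by a factor at most $1+2rL^2$. The formula in (5) thus gives $F(r)\ge e^{-4r}F/(1+2rL^2)$, and

$$
F-O(r)\le F(r)\le F\qquad(r\ge0).\tag{8}
$$

**Step 2: removing noise from the encoder.** We claim that

$$
A(t)\lesssim t\qquad(t\ge\varepsilon).\tag{9}
$$

We may assume $t\le1/(8L^2)$. The formula for $q_{x,r}$ then defines a Gaussian for $r\in[-t,0]$, and (5) gives $F(r)\le4F$ there. We can realize $z_0$ by drawing $y\sim q_{x,-t}$ and running the OU process for time $t$. Put

$$
\sigma(y)^2=\mathbb E\big[|f(z_0)-f^t(y)|^2\,\big|\,y\big].
$$

The function $\sigma$ is $L$-Lipschitz, and $\mathbb E_\gamma\sigma^2=VA(2t)$. Also,

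$$
\mathbb E|x-f(z_0)|^2=\mathbb E|x-f^t(y)|^2+\mathbb E\sigma(y)^2.
$$

By (4), the decoder $f^t$ with the encoder $q_{x,-t}$ therefore has ELBO deficit

$$
\Delta_1+V\int_{-t}^0F(r)\,dr-\tfrac12\mathbb E\sigma(y)^2.
$$

This deficit is a joint relative entropy, so it is at least $\mathrm{KL}(\mathrm{law}(y)\|\gamma)$. Hence both this relative entropy and $\mathbb E\sigma(y)^2$ are $O(tV)$. Talagrand's inequality gives $\mathbb E_\gamma\sigma^2\lesssim tV$, proving (9).

For $1\le j\le5$, we have $u^je^{-2u}\le C(1-e^{-u})$ for $u\ge0$. Combining (2), (3), (7) and (9) therefore gives

$$
\|\nabla^jf^t(z_r')\|+\|\nabla^jf^t(z_r)\|\lesssim t^{-(j-1)/2}\qquad(\varepsilon\le t\le1).\tag{10}
$$

**Step 3: two comparisons along the flow.** The decoder $f$ with the encoder $q_{x,\tau}$ has nonnegative deficit. With $U=f(z_0)-f(z_\tau)$, this reads

$$
0\le\varepsilon-\int_0^\tau F(r)\,dr+\tfrac12\|U\|^2+(e,U).
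$$

By (7), $\frac12\|U\|^2=A(\tau)+O(\sqrt\varepsilon)$ and $(e,U)=(e-e',U)=O(\sqrt\varepsilon)$. Using (8),

$$
A(\tau)\ge\tau F-O(\tau^2+\sqrt\varepsilon).\tag{11}
$$

Next, let $\varepsilon\le\tau\le t\le1$, and define

$$
\varphi(x,z)=-\tfrac12|x-f^t(z)|^2,\qquad h_r=f(z_0)-f^t(z_r).
$$

Thus $x-f^t(z_r)=e+h_r$. By (7),

$$
\|h_r\|^2=\sum_k\alpha_k\big(1-2e^{-k(t+r)}+e^{-2kt}\big)+O(\sqrt\varepsilon),\qquad(e,h_r)=O(\sqrt\varepsilon).
$$

Below, $v_r$ and the derivatives of $\varphi$ are evaluated at $(x,z_r)$. By (4) and the concavity of $A$,

$$
\begin{aligned}
\int_0^\tau(v_r,\nabla\varphi)\,dr
&=\tfrac12\|e+h_\tau\|^2-\tfrac12\|e+h_0\|^2\\
&=A(t+\tau)-A(t)+O(\sqrt\varepsilon)\ \ge\ \tau A'(2t)-O(\sqrt\varepsilon).
\end{aligned}
$$

For $r\le\tau$, the triangle inequality, (7) and (9) give $\|h_r\|\lesssim\sqrt t$. In $\nabla\varphi=(e+h_r)\cdot\nabla f^t(z_r)$, replace $e$ by $e'$ and use its independence. With (2) and (3), this yields

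$$
\|\nabla\varphi\|^2\le\|\nabla f^t(z_r)\|^2+O(t+\sqrt\varepsilon)\le A'(2t)+O\big(t+\sqrt{\varepsilon/t}\big).
$$

Expanding the square, we conclude that

$$
\frac1\tau\int_0^\tau\|v_r-\nabla\varphi\|^2\,dr\le F-A'(2t)+O\big(t+\sqrt\varepsilon/\tau\big).\tag{12}
$$

**Step 4: the decoder has two approximate derivatives.** Apply (12) with $\tau=t=\varepsilon^{1/4}$. Its left side is nonnegative, so $A'(r)\le F+O(\varepsilon^{1/4})$ for all $r\ge2\varepsilon^{1/4}$. Integrate this bound, use (9) on $[0,2\varepsilon^{1/4}]$, and compare with (11). We obtain

$$
A(r)=rF+O(r^2)\qquad(r\ge\varepsilon^{1/8}).\tag{13}
$$

From now on, fix $t=\varepsilon^{1/8}$, so that $\sqrt\varepsilon=t^4$. For $s\in[t,1]$, (13) gives

$$
\sum_k\alpha_k(1-e^{-ks})^2=2A(s)-A(2s)\lesssim s^2.\tag{14}
$$

It also gives $A'(2t)\ge(A(3t)-A(2t))/t\ge F-O(t)$. By (12) with $\tau=t^2$, there is $r\in[0,t^2]$ such that

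$$
\|v_r-\nabla\varphi\|\lesssim\sqrt t.\tag{15}
$$

Fix this $r$. By (14), (7) and $A(r)\le A(t^2)\lesssim t^2$, we have $\|h_r\|\lesssim t$. Since $ue^{-u}\le1-e^{-u}$, (14) also gives $\sum_k\alpha_kk^2e^{-2kt}\lesssim1$. By (2), (3) and (7), it follows that $\|\nabla^2f^t(z_r)\|\lesssim1$.

**Step 5: testing the third derivative.** For $s\in[t,1]$, let

$$
T(x,z)=(x-f^t(z))\cdot\nabla^3f^s(z).
$$

The tensors $T$, $\nabla T$ and $\nabla^2T$ are sums of terms of two kinds.

- The terms $(x-f^t)\cdot\nabla^jf^s$, with $j\le5$, are $O(s^{-2})$ in norm. To see this, write $x-f^t(z_r)=e'+h_r+(e-e')$ and use (3) and (10).
- The terms $\nabla^if^t\cdot\nabla^jf^s$, with $i\in\{1,2\}$ and $j\le4$, are $O(s^{-3/2})$ in norm, by (3), (10) and Step 4.

Since $v_r$ is affine, $\nabla^3\varphi=\nabla^2(\nabla\varphi-v_r)$. Apply (6) under $q_{x,r}$, average over $x$, and use (15):

$$
|(\nabla^3\varphi,T)|\lesssim\sqrt t\,s^{-2}.\tag{16}
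$$

We now evaluate the same inner product using the coupling. Write $B_t=\nabla^3f^t(z_r)$ and $B_s=\nabla^3f^s(z_r)$. Then

$$
\begin{aligned}
\nabla^3\varphi&=e'\cdot B_t+(h_r\cdot B_t-W)+(e-e')\cdot B_t,\\
T&=e'\cdot B_s+h_r\cdot B_s+(e-e')\cdot B_s.
\end{aligned}
$$

Here $W$ is a sum of three index permutations of $\nabla^2f^t\cdot\nabla f^t$, so $\|W\|\lesssim1$ by Step 4. The terms in the first line have norms $O(t^{-1})$, $O(1)$ and $O(t^3)$. Those in the second line have norms $O(s^{-1})$, $O(t/s)$ and $O(t^4/s)$. The two middle terms depend only on $(z_0,z_r)$, so they are orthogonal to the two first terms. Hence

$$
(\nabla^3\varphi,T)=(B_t,B_s)+O(t/s)=\sum_kk(k-1)(k-2)\,e^{-k(t+s)}\alpha_k+O(t/s).
$$

The last equality replaces $z_r$ by $z_r'$, using (3), (7) and (10), and then applies (2).

Comparing with (16) gives $\sum_{3\le k\le1/s}\alpha_k\lesssim\sqrt t\,s^{-2}$. By (14), $\sum_{k>1/s}\alpha_k\lesssim s^2$. The choice $s=t^{1/8}$ yields

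$$
\sum_{k\ge3}\alpha_k\lesssim t^{1/4}=\varepsilon^{1/32}.\qquad∎
$$

### A.4 Proof of Lemma 2

Let $X$ be the variable in question. Gaussian concentration gives $\|X-\mathbb EX\|_{L^p}\le C_X\sqrt p$, so its law is determined by its moments.

Suppose that quadratics $Q_m$ converge to $X$ in $W_2$. By hypercontractivity, each moment of $Q_m$ is bounded in $m$, so all moments converge. After a rotation,

$$
Q_m-\mathbb EQ_m=\sum_j\big[\lambda_{mj}(Z_j^2-1)+b_{mj}Z_j\big].
$$

Let $\lambda_m=\max_j|\lambda_{mj}|$. Conditioning on the corresponding variable, and using its symmetry, gives

$$
\|Q_m-\mathbb EQ_m\|_{L^p}\ge\lambda_m\|Z^2-1\|_{L^p}\ge\lambda_mp/C.
$$

Letting $m\to\infty$ and then $p\to\infty$ shows that $\lambda_m\to0$. For $p\ge3$, the $p$-th cumulant of $Q_m$ is at most $C_p\lambda_m^{p-2}\operatorname{Var}Q_m$ in absolute value. All these cumulants of $X$ therefore vanish, and $X$ is Gaussian. ∎

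### A.5 Proof of Theorem 2

Put $\eta=\Delta_1/n$ and suppose $\eta\le1$. Let $g$ be the best quadratic approximation of $f$. The Gaussian Poincaré inequality gives $V(f)\le L^2n$. By Theorem 1 with $K=1$,

$$
\mathbb E_\gamma|f-g|^2\lesssim\eta^{1/32}n.
$$

Together with (1), this gives $W_2^2(P,p_g)\lesssim\eta^{1/32}n$.

Every coordinate marginal of $p_g$ belongs to $\mathcal Q$. The law $P_a$ is not Gaussian, because $Y$ has a nonzero cumulant of order at least three. By Lemma 2, $W_2^2(P,p_g)\ge c(\psi,a)n$. Hence $\Delta_1\ge cL^{-C}n$. Lemma 1 gives the claim after adjusting the constants. ∎

### A.6 Proof of Theorem 3

In this proof, $\lesssim$ may also hide constants that depend on $\psi$. Let $Y'$ be an independent copy of $Y$. For small $a$, the $\chi^2$ bound on relative entropy gives

$$
\mathrm{KL}(P_a\|\mathcal N(0,1))\le\mathbb Ee^{a^2YY'}-1\lesssim a^4.
$$

The collapsed model has deficit $n$ times the left side. Hence $\Delta_K\lesssim a^4n$, and Lemma 1 gives $\Delta_1\lesssim a^4n$.

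The total variances of $p_f$ and $P$ are $n+V(f)$ and $n(1+a^2)$. Their square roots differ by at most $W_2(P,p_f)\lesssim a^2\sqrt n$, so $V(f)\lesssim a^2n$. Let $g$ be the best quadratic approximation of $f$, and put $\eta=\mathrm{KL}(P\|p_f)/n$. We regard $f_i$ and $g_i$ as random variables under $\gamma$. Theorem 1 and (1) give

$$
\frac1n\sum_i\mathbb E(f_i-g_i)^2\lesssim a^{2+1/16},\qquad\frac1n\sum_iW_2^2(f_i+E,\,P_a)\lesssim\eta.\tag{17}
$$

**Part (a).** Assume $\eta\le1$. By Markov's inequality, some index $i$ satisfies both bounds in (17), up to a factor of three. Let $d>0$ be the distance of $Y$ from $\mathcal Q$. If $a\le c_\psi L^{-C}$, then $f_i/a$ is within $d/2$ of $\mathcal Q$. It is therefore at distance at least $d/2$ from $Y$.

The law of $Y$ is determined by its moments, so convergence of all moments to those of $Y$ implies convergence in $W_2$. Hence there are $p$ and $c_0>0$, depending only on $\psi$, such that

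$$
|\mathbb E(f_i/a)^j-\mathbb EY^j|\ge c_0\quad\text{for some }j\le p.
$$

The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(y+E)=y^j$. Both $f_i+E$ and $aY+E$ have means and sub-Gaussian constants $\lesssim1$. Coupling them optimally and applying the Cauchy–Schwarz inequality gives

$$
c_0a^p\le\big|\mathbb E\,\mathrm{He}_j(f_i+E)-\mathbb E\,\mathrm{He}_j(aY+E)\big|\le C_\psi L^{C_\psi}\sqrt\eta.
$$

Since we may assume $a\le1/L$, this proves (a).

**Part (b).** Here $L$ is fixed and $a\to0$. We may assume $\eta\le a^8$, since otherwise there is nothing to prove. By (17), for all but a vanishing fraction of indices, $f_i/a$ has mean $o(1)$ and variance $1+o(1)$. For all but a vanishing fraction, it is therefore within $o(1)$ in $L^2$ of a quadratic $Q$ with mean zero and variance one.

The fourth cumulant of a quadratic is nonnegative, so $\mathbb EQ^4\ge3$. Hypercontractivity gives $\mathbb EQ^8\le C$. Fix $\rho\in(0,1)$ and put $b(y)=\min(y^4,R^4a^4)$. For a sufficiently large constant $R=R(\rho)$ and all small $a$,

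$$
\sum_i\mathbb E\,b(f_i)\ge(3-\rho)a^4n.\tag{18}
$$

Let $H=\mathrm{He}_4$ and $\lambda=(3-m_4)a^4/24$. We claim that, uniformly in $y$,

$$
\log\mathbb Ee^{-\lambda H(y+E)}\le-(1-\rho)\lambda b(y)+12\lambda^2+O_\rho(\lambda^3).\tag{19}
$$

For $|y|\le1$, we have $\mathbb EH(y+E)=y^4$ and $\mathbb EH(y+E)^2\le24+185y^2$. Since $H\ge-6$, the left side of (19) is at most

$$
-\lambda y^4+\tfrac12\lambda^2e^{6\lambda}(24+185y^2).
$$

The term in $y^2$ is at most $\rho\lambda y^4+O_\rho(\lambda^3)$, which gives (19).

For $|y|\ge1$, there is a constant $M$ with $\mathbb E\min(H(y+E),M)\ge1/2$. This is immediate for large $|y|$ and follows from Dini's theorem on the remaining compact set. For small $\lambda$, the left side of (19) is then at most $-\lambda/4\le-\lambda b(y)$. This proves the claim.

The function $z\mapsto\sum_ib(f_i(z))$ is $4R^3a^3L\sqrt n$-Lipschitz. Apply (19) conditionally on $z$, followed by Gaussian concentration and (18):

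$$
\frac1n\log\mathbb E_{p_f}e^{-\lambda\sum_iH(x_i)}\le-(1-\rho)(3-\rho)\lambda a^4+12\lambda^2+o(a^8).
$$

Finally, $\mathbb E_PH(x_i)=m_4a^4$. The Donsker–Varadhan inequality gives

$$
\eta\ge\lambda a^4\big[(1-\rho)(3-\rho)-m_4\big]-12\lambda^2-o(a^8).
$$

Divide by $a^8$, let $a\to0$, and then let $\rho\to0$. The limit is $(3-m_4)^2/48$. ∎

### A.7 Proof of Proposition 1

Constants here may depend on $\psi$ and $a$, and $o(\cdot)$ refers to $n\to\infty$. Let $I_a=h(P_a)-\frac12\log(2\pi e)>0$ be the mutual information between $aY$ and $aY+E$. Fix $\rho\in(0,1/10)$.

By the rate–distortion theorem (Cover and Thomas, 2006), for large $n$ there are points $y_1,\dots,y_J$, with $J\le e^{n(I_a+\rho)}$, and a map $j(x)$ such that

$$
\mathbb E_P|x-y_{j(x)}|^2\le(1+\rho)n.
$$

Project these points onto the centered ball $\mathcal B$ of radius $2\sqrt{(1+a^2)n}$. This increases the distortion by $o(n)$.

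Let $D=\lceil2n(I_a+\rho)/(\log2-4\rho)\rceil$. Draw $m_1,\dots,m_J$ independently from $\mathcal N(0,I/2)$ in $\mathbb R^D$, and set $q_x=\mathcal N(m_{j(x)},I/2)$. Averaged over these draws,

$$
\mathbb E\,\mathrm{KL}(q_x\|\gamma)=\tfrac D2\log2=n(I_a+O(\rho)).
$$

Define

$$
A_j=\Big\{z:\ |z-m_j|^2\le(1+\rho)\tfrac D2,\ \ |z-m_k|^2>(1+2\rho)\tfrac D2\ \text{ for all }k\ne j\Big\}.
$$

For fixed $z$, we have $\mathbb Ee^{-|z-m_k|^2}=2^{-D/2}e^{-|z|^2/2}$. If $|z|^2\ge(1-\rho)D$, Markov's inequality shows that a given $k\ne j$ violates the second condition with probability at most $e^{-(\log2-3\rho)D/2}$. A union bound and the law of large numbers then show that $z\sim q_x$ lies in $A_{j(x)}$ with probability $1-o(1)$.

The sets $A_j$ are separated by at least $c\rho\sqrt D$. The map equal to $y_j$ on $A_j$ is therefore $O(1/\rho)$-Lipschitz. Extend it to $\mathbb R^D$ by Kirszbraun's theorem and project its values onto $\mathcal B$. The resulting decoder has $\mathbb E|x-f(z)|^2\le(1+\rho)n+o(n)$. Hence some choice of $m_1,\dots,m_J$ satisfies

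$$
\Delta_1=-nh(P_a)+\tfrac n2\log2\pi+\tfrac12\mathbb E|x-f(z)|^2+\mathbb E\,\mathrm{KL}(q_x\|\gamma)=O(\rho n).
$$

Take $\rho$ to be a sufficiently large constant multiple of $1/L$. ∎
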